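# ON THE NUMBER OF OBSERVATIONS USED BY THE MINIMUM JENSEN–SHANNON DIVERGENCE ESTIMATE FOR MULTIVARIATE BERNOULLI DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

On a fixed finite alphabet the minimum Jensen–Shannon divergence estimate is asymptotically equivalent to the maximum likelihood estimate. We show that on a large binary hypercube it can instead be equivalent to the maximum likelihood estimate of a bounded number of the observations. We take $n$ independent observations of $d$ independent bits, whose success probabilities stay away from $0$ and $1$ and have a limiting empirical distribution, and let $d^{-1}\ln n\to R>0$. Below an explicit threshold $R_*$, with probability tending to one, every global minimizer over $[0,1]^d$ is exponentially close to the mean of $m$ observations, where $m$ solves an explicit variational problem. Above $R_*$ the effective number of observations is exponentially large. For fair bits $m\sim 1/(4(R_*-R))$ as $R\uparrow R_*$, so that $m$ jumps infinitely often. For bits with a common bias it jumps only finitely often.

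*Keywords:* minimum divergence estimate, memorization, trimmed likelihood, escort distribution, variation distance, simulator-based inference

*Classification:* 62B10, 62F12, 60F10, 94A17

## 1. INTRODUCTION

### 1.1. Background: Minimum JSD and maximum likelihood

The Jensen–Shannon divergence (JSD) between an empirical distribution and a model can be estimated by simulation, which makes it attractive when the likelihood is unavailable. Corander, Remes and Koski [7] support this use by proving that the minimum JSD estimate is asymptotically equivalent to the maximum likelihood estimate (MLE). In their result the alphabet is fixed and every category is eventually observed. The sequel [6] also leaves very large alphabets aside.

The last example in [7] is the multivariate Bernoulli model, which has $d$ parameters and $k=2^d$ categories. For this model the MLE is accurate once $n$ is large compared with $d$, long before the categories are filled. The MLE is the mean of all the observations, and the minimum JSD estimate is a weighted mean of them. We ask *which observations, and how many, this weighted mean uses* when most categories are empty.

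### 1.2. Minimum JSD and the MLE of a subsample

Let $d^{-1}\ln n\to R>0$. Assume that the true success probabilities stay away from $0$ and $1$ and have a limiting empirical distribution. The answer is governed by

$$R_*=\sup_{\beta>1}\frac{\beta-1}{2\beta-1}H_\beta ,$$

where $H_\beta$ is the limiting Rényi entropy per bit. The following statements concern global minimizers over $[0,1]^d$ and hold with probability tending to one.

For $R<R_*$ the minimum JSD estimate is, up to an exponentially small variation distance, the MLE of a subsample of bounded size $m$ (Theorem 4.2). The other $n-m$ observations have exponentially small total weight. The size $m$ maximizes an explicit function $\Gamma_m(R)$ and is a step function of $R$. The same is true for the expected JSD between the data and a simulated sample of size $n$ (Corollary 4.4). For $R>R_*$ the total weight of the observations is $e^{d(\sigma(R)+o(1))}$ with an explicit $\sigma(R)>0$ (Theorem 4.6).

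For fair bits the threshold is $n\approx\sqrt k$. The estimate reproduces a single observation up to $n\approx k^{0.237}$ and then becomes the midpoint of a closest pair. Infinitely many further jumps follow, with $m\sim1/(4(R_*-R))$. If all bits have the same success probability $\vartheta\ne1/2$, then $m$ stays bounded up to $R_*$ (Theorem 5.2). The minimum variation distance estimate behaves differently: the number of observations it fits runs through all the positive integers as $R\uparrow R_*$, whatever the bias (Theorem 4.5).

The first-order efficiency of minimum divergence estimates on a fixed alphabet is classical, see Lindsay [11] and Morales, Pardo and Vajda [14]. Their relation to weighted likelihood is developed in [11, 13]. Basu and Basu [3] study a correction of their loss of efficiency in small samples. Arora et al. [2] show that in high dimension the JSD between a distribution and its own sample can equal its largest possible value. Our results describe the minimizer in a regime where the JSD is this close to its maximum throughout the model.

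The closest phenomenon known to us is due to Biroli and Mézard [4]. With $d^{-1}\ln n$ fixed and a small bandwidth, a kernel density estimate at a given point is dominated by a few observations. There the observations vary with the point of evaluation, whereas here one subsample determines the entire fitted distribution. Maillard and Goldt [12] find that a Gaussian model fitted by the empirical covariance memorizes only for bounded $n$. In our setting memorization persists for exponentially large $n$.

Our second moment argument for subsamples of a fixed size follows the idea used for symmetric properties of uniform random codes by Guruswami et al. [8]. The limiting criterion is a trimmed likelihood in the sense of Hadi and Luceño [9], with the amount of trimming chosen by the JSD. We have not found the subsample equivalence, the threshold or the jumps in the literature.

### 1.3. Organization of the paper

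Section 2 contains the notation and the rate functions. Section 3 bounds the likelihoods of all subsamples simultaneously. The equivalence theorem, its variants and the sharpness of $R_*$ are proved in Section 4. Section 5 studies the size of the subsample, using an expansion derived in Appendix A.

## 2. MULTIVARIATE BERNOULLI DISTRIBUTIONS AND THE MINIMUM JSD ESTIMATE

### 2.1. The model and its subsamples

For $u\in[0,1]$ let $p_u$ be the Bernoulli distribution with success probability $u$, and let $B(u)$ be its entropy in nats. For $\theta\in\Theta=[0,1]^d$ put $P_\theta(x)=\prod_{j=1}^dp_{\theta_j}(x_j)$, $x\in\{0,1\}^d$. The observations $X_1,\dots,X_n$ are i.i.d. from $P_{\theta_o}$, and $\widehat P_n$ is their empirical distribution.

**Standing assumption.** As $d\to\infty$ we have $d^{-1}\ln n\to R\in(0,\infty)$. All $\theta_{o,j}$ lie in a fixed compact interval $J\subset(0,1)$, and $d^{-1}\sum_j\delta_{\theta_{o,j}}$ converges weakly to a distribution $\nu$.

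We write w.h.p. for "with probability tending to one". The positive constants $C$ and $\eta$ do not depend on $d$ and may change from line to line.

Fix $0<\pi<1$ and put $c=(1-\pi)/\pi$. With $H$ denoting the Shannon entropy,

$$D_{\rm JS}(P,Q)=H(\pi P+(1-\pi)Q)-\pi H(P)-(1-\pi)H(Q).\tag{1}$$

A *minimum JSD estimate* $\widehat\theta$ is any global minimizer of $D_{\rm JS}(\widehat P_n,P_\theta)$ over $\Theta$. The variation distance is $V(P,Q)=\sum_x|P(x)-Q(x)|$, and Pinsker's inequality reads $D_{\rm KL}\ge V^2/2$. Applied to each coordinate it gives $D_{\rm KL}(P_\theta,P_{\theta'})\ge2\|\theta-\theta'\|_2^2$.

Put $\tau_i(\theta)=nP_\theta(X_i)$, and let $\tau_{(1)}(\theta)\ge\dots\ge\tau_{(n)}(\theta)$ be these numbers in decreasing order. For a nonempty $S\subseteq\{1,\dots,n\}$ the MLE based on $(X_i)_{i\in S}$ is the mean $\overline X_S$. Indeed,

$$\sum_{i\in S}\ln\tau_i(\theta)=\ell(S)-|S|\,D_{\rm KL}(P_{\overline X_S},P_\theta),\qquad \ell(S):=|S|\ln n-|S|\sum_{j=1}^dB(\overline X_{S,j}).\tag{2}$$

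### 2.2. JSD as a sum over the observations

For $s>0$ define

$$w(s)=s\ln(1+1/s),\qquad\psi(s)=w(s)+\ln(1+s),$$

and let $w(0)=\psi(0)=0$. The function $\psi$ is increasing and concave, and $w(s)=s\psi'(s)$ is increasing. From $1/(1+s)\le\ln(1+1/s)\le1/s$ and $\ln(1+s)\le s$ we get

$$\ln(es)\le\psi(s)\le\ln(es)+1/s,\qquad \frac s{1+s}\le w(s)\le1,\qquad w(s)\le\psi(s)\le(2+\ln(1+s))\,w(s).\tag{3}$$

Also $\psi(s)\le C_\lambda s^\lambda$ for all $s\ge0$, for each $\lambda\in(0,1)$. Expanding (1) gives

$$D_{\rm JS}(\widehat P_n,P_\theta)=B(\pi)-\frac\pi nF(\theta),\qquad F(\theta):=\sum_{i=1}^n\psi(s_i(\theta)),\qquad s_i(\theta):=\frac{cP_\theta(X_i)}{\widehat P_n(X_i)}.\tag{4}$$

We always have $s_i\le c\tau_i$, with equality when the observations are distinct.

**Lemma 2.1.** Every minimum JSD estimate satisfies

$$\widehat\theta=\frac1{N(\widehat\theta)}\sum_{i=1}^nw_iX_i,\qquad\text{where } w_i=w(s_i(\widehat\theta))\in[0,1],\quad N(\widehat\theta):=\sum_{i=1}^nw_i>0.$$

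*Proof.* Since $\max F>0$, some $w_i$ is positive. The function $v\mapsto\psi(e^v)$ is convex with derivative $w(e^v)$. Therefore

$$F(\theta)\ge F(\widehat\theta)+\sum_{i:w_i>0}w_i\ln\frac{P_\theta(X_i)}{P_{\widehat\theta}(X_i)}.$$

Hence $\widehat\theta$ maximizes the weighted loglikelihood, whose only maximizer is the weighted mean. □

We call $N(\widehat\theta)$ the *effective number of observations*.

### 2.3. The rate functions

For $m\ge1$, $\lambda\ge0$ and $t\in J$ put

$$Z_m(\lambda,t)=\sum_{r=0}^m\binom mrt^r(1-t)^{m-r}e^{-\lambda mB(r/m)},\qquad z_m(\lambda)=\int\ln Z_m(\lambda,t)\,\nu(dt).$$

By (2), for $|S|=m$,

$$E\,e^{\lambda\ell(S)}=n^{\lambda m}\prod_{j=1}^dZ_m(\lambda,\theta_{o,j}).\tag{5}$$

For $\lambda<1$ we write $\beta=1/(1-\lambda)$ and $\zeta(\lambda,t)=(t^\beta+(1-t)^\beta)^{1/\beta}$. For $\lambda\ge1$ we put $\zeta(\lambda,t)=\max\{t,1-t\}$. Let $z(\lambda)=\int\ln\zeta(\lambda,t)\,\nu(dt)$ and define

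$$R_*=\max_{0\le\lambda\le1}\frac{-z(\lambda)}{1+\lambda},\qquad\sigma(R)=\min_{0\le\lambda\le1}\big[(1+\lambda)R+z(\lambda)\big],\tag{6}$$

$$R_m=\sup_{\lambda>0}\frac{-z_m(\lambda)}{m(1+\lambda)},\qquad\Gamma_m(R)=\inf_{\lambda>0}\frac{(1+\lambda)mR+z_m(\lambda)}{\lambda}.\tag{7}$$

Then $R_*>0$, and $\sigma(R)$ has the sign of $R-R_*$. The definition of $R_*$ agrees with the one in Section 1.2, since $H_\beta=-\beta z(\lambda)/(\beta-1)$. As $z_1=0$, we have $R_1=0$ and $\Gamma_1(R)=R$.

For $\lambda<1$ the escort of $p_t$ is $p_q$ with $q=q(\lambda,t)=t^\beta/(t^\beta+(1-t)^\beta)$. Since $t=\zeta q^{1-\lambda}$ and $1-t=\zeta(1-q)^{1-\lambda}$,

$$\lambda B(u)+D_{\rm KL}(p_u,p_t)=(1-\lambda)D_{\rm KL}(p_u,p_q)-\ln\zeta(\lambda,t),\qquad u\in[0,1].\tag{8}$$

Differentiation gives $z'(\lambda)=-\int B(q)\,d\nu$. This is nondecreasing, so $z$ is convex on $[0,1]$.

Let $W_{m,\lambda,t}$ be the distribution on $\{0,1\}^m$ with density $e^{-\lambda mB(\bar y)}/Z_m(\lambda,t)$ relative to $p_t^{\otimes m}$, where $\bar y$ is the mean of the $m$ bits. It is exchangeable. For an exchangeable $W$ and its marginal $W_T$ on a set $T$ of coordinates, Han's inequality [10] states that $H(W_T)\ge\frac{|T|}mH(W)$. Equivalently,

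$$D_{\rm KL}(W_T,p_t^{\otimes T})\le\frac{|T|}mD_{\rm KL}(W,p_t^{\otimes m}).\tag{9}$$

Finally, put

$$I_m(\lambda)=\int D_{\rm KL}(W_{m,\lambda,t},p_t^{\otimes m})\,\nu(dt)=\lambda z_m'(\lambda)-z_m(\lambda),\qquad \overline R=-\frac12\int\ln(t^2+(1-t)^2)\,\nu(dt).$$

**Lemma 2.2.**

(a) $\zeta^m\le Z_m\le(m+1)\zeta^m$ for $\lambda>0$.

(b) $R_*\le\overline R\le\frac12\ln2$. The first inequality is strict if the maximum in (6) is attained at some $\lambda<1$.

(c) Let $m\ge2$ and $0<R<\overline R$. The infimum in (7) is attained at the unique solution $\lambda_m$ of $I_m(\lambda)=mR$, and $\Gamma_m(R)=mR+z_m'(\lambda_m)<mR$. The function $\Gamma_m$ is real analytic on $(0,\overline R)$.

(d) $0=R_1<R_2<\cdots$ and $R_m\to R_*$. On $(0,\overline R)$ the function $\Gamma_m(R)$ has the sign of $R-R_m$.

*Proof.* (a) We have $\zeta=\max_u[tu^\lambda+(1-t)(1-u)^\lambda]$, by Hölder's inequality for $\lambda<1$ and by convexity for $\lambda\ge1$. Also $e^{-mB(r/m)}=\max_uu^r(1-u)^{m-r}$. Thus $Z_m$ dominates, term by term, the binomial expansion of $[tu^\lambda+(1-t)(1-u)^\lambda]^m$ for every $u$. Its $r$th term equals the $r$th term of that expansion for $u=r/m$, and so is at most $\zeta^m$.

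(b) For $0\le\lambda\le1$, taking $u=t$ gives $\zeta\ge t^{1+\lambda}+(1-t)^{1+\lambda}\ge(t^2+(1-t)^2)^{(1+\lambda)/2}$. The last inequality is strict for $\lambda<1$. Moreover $t^2+(1-t)^2\ge1/2$.

(c) We have $I_m(0)=0$ and $I_m'=\lambda z_m''>0$. As $\lambda\to\infty$, $W_{m,\lambda,t}$ tends to $p_t^{\otimes m}$ conditioned on all bits being equal. Hence $I_m(\infty)=-\int\ln(t^m+(1-t)^m)\,d\nu\ge m\overline R$. The quotient defining $\Gamma_m$ has derivative $(I_m(\lambda)-mR)/\lambda^2$, which gives the minimizer and the value. Clearly $z_m'<0$. Analyticity follows from the inverse function theorem.

(d) By the Gibbs variational principle,

$$-\ln Z_m=\min_W\big[\lambda mE_WB(\bar y)+D_{\rm KL}(W,p_t^{\otimes m})\big],$$

and the minimum is attained at $W_{m,\lambda,t}$. Insert the marginal of $W_{m+1,\lambda,t}$ on $m$ coordinates. The mean of $m+1$ bits is the average of their leave-one-out means, so passing to the marginal strictly decreases $EB(\bar y)$. Together with (9), this gives $-z_m/m<-z_{m+1}/(m+1)$ for $\lambda>0$.

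For $m\ge2$ the function $-z_m$ is bounded, positive for $\lambda>0$ and zero at $0$, so the supremum in (7) is attained. Hence $R_m<R_{m+1}$. The limit follows from (a), because $z$ is constant on $[1,\infty)$. The sign of $\Gamma_m$ is read off from (7), both extrema being attained for $m\ge2$. □

For $0<R<R_*$ let $M=M(R)\ge1$ be the integer with $R_M\le R<R_{M+1}$, and put

$$\Gamma(R)=\max_{m\ge1}\Gamma_m(R),\qquad\mathcal M(R)=\{m:\Gamma_m(R)=\Gamma(R)\}.$$

Since $\Gamma_1>0$ and $\Gamma_m<0$ for $m>M$, we have $\mathcal M(R)\subseteq\{1,\dots,M\}$.

## 3. BOUNDS FOR THE LIKELIHOOD OF A SUBSAMPLE

### 3.1. Subsamples of a fixed size

**Proposition 3.1.** Let $0<R<R_*$, and fix $m\ge1$ and $\epsilon>0$. Then w.h.p.

(a) $\ell(S)\le d(\Gamma_m(R)+\epsilon)$ for all $S$ with $|S|=m$;

(b) there is an $S$ with $|S|=m$ such that $\ln\tau_i(\overline X_S)\ge d(\Gamma_m(R)/m-\epsilon)$ for all $i\in S$.

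In particular, $d^{-1}\max_{|S|=m}\ell(S)\to\Gamma_m(R)$ in probability.

*Proof.* For $m=1$ we have $\ell(S)=\ln n$ and there is nothing to prove. Let $m\ge2$. By (5) with $\lambda=\lambda_m$, Markov's inequality and a union bound over at most $n^m$ sets, (a) fails with probability at most $e^{-d(\lambda_m\epsilon+o(1))}$. We prove (b) in two steps.

*Step 1.* Choose $\lambda\in(0,\lambda_m)$ with $R+z_m'(\lambda)/m>\Gamma_m/m-\epsilon$. Then choose $\eta>0$ with $I_m(\lambda)/m<R-2\eta$. Let $W$ be the law of $y=(y_1,\dots,y_m)\in(\{0,1\}^d)^m$ under which the $d$ coordinate columns are independent, the $j$th having law $W_{m,\lambda,\theta_{o,j}}$. Let $L$ be its density relative to $P_{\theta_o}^{\otimes m}$, and let $L_T$ be the density of its marginal on $(y_i)_{i\in T}$.

Under $W$, each of $\ln L_T$ and $\ln P_{\bar y}(y_i)$ is a sum of $d$ independent, uniformly bounded variables. For the second, note that $p_{\bar y_j}(y_{ij})\ge1/m$. By (9), the first has mean at most $d|T|(R-2\eta+o(1))$. By exchangeability, the second has mean $-\sum_jE_WB(\bar y_j)=d(z_m'(\lambda)/m+o(1))$. Hence the set

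$$\mathcal E=\Big\{y:\ L_T\le(ne^{-\eta d})^{|T|}\text{ for all }T\ne\emptyset,\quad\ln\big(nP_{\bar y}(y_i)\big)\ge d(\Gamma_m/m-\epsilon)\text{ for all }i\Big\}$$

satisfies $W(\mathcal E)\to1$.

*Step 2.* Take $m$ disjoint blocks of $n'=\lfloor n/m\rfloor$ observations. Let $U$ be the average of $G=L\mathbf 1_{\mathcal E}$ over all tuples with one observation from each block. Then $EU=W(\mathcal E)$. Grouping pairs of tuples by the set $T$ of blocks in which they share an observation, we get

$$\operatorname{Var}U\le\sum_{T\ne\emptyset}(n')^{-|T|}\,E\big[E(G\mid y_T)^2\big],$$

where the expectations are under $P_{\theta_o}^{\otimes m}$. Now $E(G\mid y_T)$ is at most $L_T$, which has mean one, and it is also at most $(ne^{-\eta d})^{|T|}$. Thus $\operatorname{Var}U\le\sum_{T\neq\emptyset}(ne^{-\eta d}/n')^{|T|}\to0$. So $U>0$ w.h.p., and then some tuple lies in $\mathcal E$. □

### 3.2. Large subsamples

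**Lemma 3.2.** Let $R>0$ and $\lambda\in(0,1)$, and put $\rho=n^{1+\lambda}\prod_j\zeta(\lambda,\theta_{o,j})$. Then w.h.p.

$$\sup_{\theta\in\Theta}\sum_{m\ge d^2}\tau_{(m)}(\theta)^\lambda\le e^2\rho\,(1+\ln n)=e^{d[(1+\lambda)R+z(\lambda)+o(1)]}.$$

*Proof.* Suppose that $\tau_{(m)}(\theta)^\lambda>e^2\rho/m$ for some $\theta$. By (2), some $S$ of size $m$ then has $e^{\lambda\ell(S)}>(e^2\rho/m)^m$. By (5) and Lemma 2.2(a), the probability of this is at most

$$\Big(\frac{en}m\Big)^m\Big(\frac m{e^2\rho}\Big)^mn^{\lambda m}(m+1)^d\prod_j\zeta(\lambda,\theta_{o,j})^m=(m+1)^de^{-m}.$$

The sum of these bounds over $m\ge d^2$ tends to zero. Hence w.h.p. $\tau_{(m)}(\theta)^\lambda\le e^2\rho/m$ for all $\theta$ and all $d^2\le m\le n$. Summing over $m$ completes the proof. □

**Corollary 3.3.** Let $0<R<R_*$ and $M=M(R)$. There are $\lambda\in(0,1)$ and $\eta>0$ such that w.h.p. any two observations differ in at least $\eta d$ coordinates, and

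$$\sup_{\theta\in\Theta}\sum_{m>M}\tau_{(m)}(\theta)^\lambda\le e^{-\eta d}.\tag{10}$$

*Proof.* If $X_i$ and $X_l$ differ in $h$ coordinates, then $\ell(\{i,l\})=2\ln n-2h\ln2$. The first claim follows from Proposition 3.1(a), since $\Gamma_2(R)<2R$.

As $\sigma(R)<0$, we can choose $\lambda\in(0,1)$ with $(1+\lambda)R+z(\lambda)<0$. Lemma 3.2 then bounds the terms with $m\ge d^2$. Since $\Gamma_{M+1}(R)<0$, Proposition 3.1(a) and (2) show that $\sup_\theta\tau_{(M+1)}(\theta)$ is exponentially small. This bounds the remaining terms, of which there are fewer than $d^2$. □

## 4. ASYMPTOTIC EQUIVALENCE BETWEEN THE MINIMUM JSD ESTIMATE AND THE MLE OF A SUBSAMPLE

### 4.1. The equivalence

Define

$$\Lambda(S,\theta)=\sum_{i\in S}\ln(ec\,\tau_i(\theta)),\qquad\Lambda(S)=\ell(S)+|S|\ln(ec),\qquad\Lambda^*=\max_{S\ne\emptyset}\Lambda(S).$$

Thus $\Lambda(S)$ is the maximized loglikelihood of the subsample plus a reward of $\ln(ecn)$ for each of its members. By (2),

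$$\Lambda(S,\theta)=\Lambda(S)-|S|\,D_{\rm KL}(P_{\overline X_S},P_\theta).\tag{11}$$

When the observations are distinct, (3) and $\psi\ge0$ give $F(\theta)\ge\Lambda(S,\theta)$ for all $S$ and $\theta$. Hence

$$\max F\ge\Lambda^*\ge\ln(ecn).\tag{12}$$

The next proposition shows that near the optimum no observation is only partly included.

**Proposition 4.1.** Let $0<R<R_*$. There is an $\eta>0$ such that w.h.p. the following holds for every $\theta$ with $F(\theta)\ge\Lambda^*-1$. The set $S=\{i:\tau_i(\theta)\ge1\}$ satisfies $1\le|S|\le M$, and

$$\min_{i\in S}\tau_i(\theta)\ge e^{\eta d},\qquad\sum_{i\notin S}\psi(c\tau_i(\theta))\le e^{-\eta d},\qquad F(\theta)\le\Lambda(S,\theta)+e^{-\eta d}.\tag{13}$$

*Proof.* We work on the event of Corollary 3.3, on which the observations are distinct.

*Step 1.* By (10), $|S|\le M$. For $i\in S$ we have $\psi(c\tau_i)\le\ln(ec\tau_i)+1/c$. Any other index among the $M$ largest $\tau_i$ contributes at most $\psi(c)$ to $F$. The rest contribute $o(1)$ in total, by (10) and $\psi(s)\le C_\lambda s^\lambda$. Therefore

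$$\Lambda(S,\theta)\ge F(\theta)-C\ge\Lambda^*-C-1.\tag{14}$$

By (12), $S$ is nonempty for large $d$.

*Step 2.* Let $1\le|S'|\le M$, $i\notin S'$ and $S''=S'\cup\{i\}$. Then

$$\overline X_{S''}-\overline X_{S'}=\frac{X_i-\overline X_{S'}}{|S'|+1}.$$

Fix $l\in S'$. In each of the at least $\eta d$ coordinates where $X_i$ differs from $X_l$, the numerator has absolute value at least $1/M$. Hence $\|\overline X_{S''}-\overline X_{S'}\|_2^2\ge\kappa d$ for a constant $\kappa>0$. By (11) and Pinsker's inequality,

$$\Lambda(S',\theta)+\Lambda(S'',\theta)\le2\Lambda^*-2\|\overline X_{S'}-\theta\|_2^2-2\|\overline X_{S''}-\theta\|_2^2\le2\Lambda^*-\kappa d.\tag{15}$$

*Step 3.* For $i\notin S$ apply (15) with $S'=S$. Together with (14), it gives

$$\ln(ec\tau_i)=\Lambda(S'',\theta)-\Lambda(S,\theta)\le C-\kappa d.$$

For $i\in S$ and $|S|\ge2$ apply (15) with $S''=S$. In the same way it gives $\ln(ec\tau_i)\ge\kappa d-C$. If $S=\{i\}$, then $\ln(ec\tau_i)\ge\ln n-C$ by (12) and (14). This proves the first inequality in (13) and, with (10), the second. The third follows from these two and $\psi(s)\le\ln(es)+1/s$. □

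**Theorem 4.2.** Let $0<R<R_*$. There is an $\eta>0$ such that w.h.p. every minimum JSD estimate $\widehat\theta$ has a subsample $S$ with $|S|\in\mathcal M(R)$ and

$$V(P_{\widehat\theta},P_{\overline X_S})\le e^{-\eta d},\qquad\Lambda(S)\ge\Lambda^*-e^{-\eta d},\qquad\big|N(\widehat\theta)-|S|\big|\le e^{-\eta d}.\tag{16}$$

The observations outside $S$ have total weight at most $e^{-\eta d}$. Moreover,

$$\min_\theta D_{\rm JS}(\widehat P_n,P_\theta)=B(\pi)-\frac{\pi d}n\big(\Gamma(R)+o_P(1)\big).$$

*Proof.* By (12), Proposition 4.1 applies to $\widehat\theta$. With (11) it gives

$$\Lambda^*\le F(\widehat\theta)\le\Lambda(S)-|S|\,D_{\rm KL}(P_{\overline X_S},P_{\widehat\theta})+e^{-\eta d}.\tag{17}$$

Since $\Lambda(S)\le\Lambda^*$, both $\Lambda^*-\Lambda(S)$ and the divergence are at most $e^{-\eta d}$. Pinsker's inequality bounds $V$. The claims about the weights follow from (3) and (13).

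By Proposition 3.1, $d^{-1}\max_{|S'|=m}\Lambda(S')\to\Gamma_m(R)$ in probability for each $m\le M$. As $|S|\le M$ and $\Lambda(S)\ge\Lambda^*-1$, we conclude that w.h.p. $|S|\in\mathcal M(R)$, and that $\Lambda^*/d\to\Gamma(R)$ in probability. The last assertion follows from (4) and (17). □

Note that $\mathcal M(R)$ does not depend on $\pi$. We can also describe the coordinates of the estimate.

**Corollary 4.3.** Let $0<R<R_*$ and $\mathcal M(R)=\{m\}$ with $m\ge2$. The empirical distribution of the pairs $(\theta_{o,j},\widehat\theta_j)$ converges weakly, in probability, to the law of $(t,\bar y)$, where $t\sim\nu$ and, given $t$, $y\sim W_{m,\lambda_m,t}$.

*Proof.* Let $f$ be continuous on $J\times[0,1]$ with $|f|\le1$, and let $\bar f$ be its mean under the stated law. Put $f(S)=\sum_jf(\theta_{o,j},\overline X_{S,j})$. For $|S|=m$ and $s>0$, Hoeffding's lemma under the tilted distributions gives

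$$n^mE\,e^{\lambda_m\ell(S)+sf(S)}\le e^{d[\lambda_m\Gamma_m+s\bar f+s^2/2+o(1)]}.$$

So the probability that some such $S$ has both $\ell(S)\ge d(\Gamma_m-\epsilon)$ and $f(S)\ge d(\bar f+s)$ is at most $e^{d[\lambda_m\epsilon-s^2/2+o(1)]}$. Take $\epsilon<s^2/(2\lambda_m)$ and apply this to $\pm f$. The set $S$ of Theorem 4.2 has $\ell(S)\ge d(\Gamma_m-\epsilon)$ w.h.p., and $\max_j|\widehat\theta_j-\overline X_{S,j}|\le e^{-\eta d}$ by (16). □

### 4.2. The simulated JSD and the variation distance

In simulator-based inference one averages $D_{\rm JS}(\widehat P_n,\widehat Q_n)$ over empirical distributions $\widehat Q_n$ of synthetic $n$-samples from $P_\theta$, see [7, Eq. (67)]. Let $\overline D(\theta)$ be the limit of this average for infinitely many synthetic samples, that is, its expectation given the data.

**Corollary 4.4.** Let $0<R<R_*$. There is an $\eta>0$ such that w.h.p. every global minimizer $\widetilde\theta$ of $\overline D$ satisfies $V(P_{\widetilde\theta},P_{\overline X_S})\le e^{-\eta d}$ for some $S$ with $|S|\in\mathcal M(R)$.

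*Proof.* For distinct observations, $\overline D=B(\pi)-\pi\widetilde F/n$, where $\widetilde F(\theta)=\sum_iE\psi(cK_i)$ and $K_i\sim\mathrm{Bin}(n,\tau_i(\theta)/n)$. By concavity, $\widetilde F\le F$.

By (3), $\psi(cK)\ge\ln(ec(K+1))-C/(K+1)$ for all integers $K\ge0$. Also $E(K_i+1)^{-1}\le1/\tau_i$, and hence $E\ln(K_i+1)\ge\ln\tau_i$ by Jensen's inequality. Thus $E\psi(cK_i)\ge\ln(ec\tau_i)-C/\tau_i$. Applying this at $\widehat\theta$ and using (13), we get

$$F(\widetilde\theta)\ge\widetilde F(\widetilde\theta)\ge\widetilde F(\widehat\theta)\ge\Lambda^*-e^{-\eta d}.$$

So Proposition 4.1 applies to $\widetilde\theta$, and (17) holds for it up to a further exponentially small term. We conclude as in Theorem 4.2. □

**Theorem 4.5.** Let $M\ge1$ and $R_M<R<R_{M+1}$. There is an $\eta>0$ such that w.h.p.

$$0\le2-\frac{2M}n-\min_\theta V(\widehat P_n,P_\theta)\le\frac{e^{-\eta d}}n.$$

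Moreover, w.h.p. every minimizer gives probability at least $(1-e^{-\eta d})/n$ to each of $M$ observations, and total probability at most $e^{-\eta d}/n$ to all the other observations.

*Proof.* For distinct observations,

$$V(\widehat P_n,P_\theta)=2-\frac2n\sum_i\min\{1,\tau_i(\theta)\}.$$

Since $\Gamma_M(R)>0$, Proposition 3.1(b) provides a $\theta$ for which the sum is at least $M$. By (10), $\sum_{m>M}\tau_{(m)}(\theta)\le e^{-\eta d}$ for every $\theta$. Both claims follow. □

### 4.3. Sharpness of the threshold

**Theorem 4.6.** Let $R>R_*$ and $\epsilon>0$. Then w.h.p. every minimum JSD estimate satisfies $|d^{-1}\ln N(\widehat\theta)-\sigma(R)|\le\epsilon$, where $\sigma(R)>0$.

*Proof.* Since $s_i\le cn$, (3) gives $N(\widehat\theta)\le\max F\le Cd\,N(\widehat\theta)$. It therefore suffices to show that $d^{-1}\ln\max F\to\sigma(R)$ in probability.

*Step 1.* For each $\lambda\in(0,1)$ we have $F\le d^2\psi(cn)+C\sum_{m\ge d^2}\tau_{(m)}^\lambda$. Lemma 3.2 gives the upper bound.

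*Step 2.* Fix $\lambda\in[0,1)$ and put $u_j=q(\lambda,\theta_{o,j})$ and $h=-z'(\lambda)$. By (8),

$$D:=\int D_{\rm KL}(p_q,p_t)\,d\nu=-z(\lambda)-\lambda h.$$

We claim that $\gamma(\lambda):=R-D-(h-R)_+$ can be made arbitrarily close to $\sigma(R)$. If the minimum in (6) is attained at some $\lambda<1$, then either $h=R$, or $\lambda=0$ and $h\le R$. In both cases $\gamma(\lambda)=\sigma(R)$. Otherwise convexity gives $h\ge R$ for all $\lambda<1$. Then $\gamma(\lambda)=2R+z(\lambda)-(1-\lambda)h$, which tends to $\sigma(R)$ as $\lambda\uparrow1$. In particular, we may assume $\gamma(\lambda)>0$.

*Step 3.* Let $K_x$ be the number of observations equal to $x$, and put $\mu_x=nP_{\theta_o}(x)$ and $b_x=nP_u(x)$. By concavity of $\psi$,

$$F(u)\ge\psi(c)Y,\qquad Y:=\sum_x\min\{K_x,b_x\}.$$

With $K_x'\sim\mathrm{Bin}(n-1,\mu_x/n)$, Jensen's inequality gives

$$E\min\{K_x,b_x\}\ge E\frac{K_xb_x}{K_x+b_x}=E\frac{\mu_xb_x}{K_x'+1+b_x}\ge\frac13\min\{\mu_x,b_x,\mu_xb_x\}.$$

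By the law of large numbers under $P_u$, there are $e^{d(h+o(1))}$ points $x$ with $b_x=e^{d(R-h+o(1))}$ and $\mu_x=e^{d(R-h-D+o(1))}$. Summing over them gives $EY\ge e^{d(\gamma(\lambda)+o(1))}$.

Deleting $X_i$, with the $b_x$ kept fixed, decreases $Y$ by some $\Delta_i\in[0,1]$. By concavity, $\sum_i\Delta_i\le Y$. The Efron–Stein inequality [5, Chapter 3] gives $\operatorname{Var}Y\le\sum_iE\Delta_i^2\le EY$. Since $EY\to\infty$, we have $Y\ge EY/2$ w.h.p., which proves the lower bound. □

## 5. THE SIZE OF THE SUBSAMPLE

### 5.1. The jumps

**Lemma 5.1.** The set of $R\in(0,R_*)$ for which $\mathcal M(R)$ has more than one element has no accumulation point in $[0,R_*)$. On each interval of its complement, $\mathcal M(R)=\{m(R)\}$ is constant. For $R\le R_2$ we have $m(R)=1$.

*Proof.* The last claim follows from Lemma 2.2(d). On $[R_2,R']$ with $R'<R_*$, only the indices $m\le M(R')$ compete. For $m<m'$ the analytic function $\Gamma_m-\Gamma_{m'}$ is positive at $R_{m'}$. Hence it has finitely many zeros in $[R_2,R']$. □

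**Theorem 5.2.** Let $\nu=\delta_\vartheta$ with $0<\vartheta<1$.

(a) If $\vartheta=1/2$, then $R_*=\frac12\ln2$, and $4(R_*-R)\,m\to1$ as $R\uparrow R_*$, uniformly in $m\in\mathcal M(R)$. In particular, $m(R)$ has infinitely many jumps.

(b) If $\vartheta\ne1/2$, then $m(R)$ is bounded on $(0,R_*)$. It has finitely many jumps, and at least one.

*Proof of (a).* Here $z(\lambda)=-\lambda\ln2$ on $[0,1]$, which gives $R_*$. Let

$$\Sigma_m=\sum_{r=0}^m\binom mre^{-mB(r/m)}$$

be the Shtarkov sum [15]. Let $\mu_m$ be the probability distribution giving $r/m$ a mass proportional to the $r$th term. Each term is at most one. By Stirling's formula, the term at $u=r/m\in(0,1)$ is at most $C(mu(1-u))^{-1/2}$, and it is asymptotic to a constant multiple of this expression when $r,m-r\to\infty$. Hence $\ln\Sigma_m=\frac12\ln m+c_1+o(1)$ for a constant $c_1$, and $\mu_m$ converges weakly to the arcsine law.

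The convex functions

$$K_m(v)=\ln\int e^{v(R_*-B(u))}\mu_m(du)$$

therefore converge locally uniformly to a function $K$. Since $R_*-B$ takes both signs, $K(v)\to\infty$ as $|v|\to\infty$. Let $K^*=K(v^*)$ be its minimum. With $R=R_*-\epsilon$ and $\lambda=1+v/m$, (7) becomes

$$\Gamma_m(R)=\inf_{v>-m}\frac{A_m-v\epsilon+K_m(v)}{1+v/m},\qquad A_m:=\ln\Sigma_m-2m\epsilon.\tag{18}$$

First take $m=\lfloor1/(4\epsilon)\rfloor$, fix $\delta>0$, and put $\gamma=A_m+K^*-\delta$. Then $\epsilon+\gamma/m\to0$ as $\epsilon\downarrow0$. By convexity, for small $\epsilon$ we have $K_m(v)-v(\epsilon+\gamma/m)\ge K^*-\delta$ for all $v$. By (18) this says that $\Gamma_m(R)\ge\gamma$. Consequently

$$\Gamma(R)\ge-\tfrac12\ln(4\epsilon)-\tfrac12+c_1+K^*-o(1).\tag{19}$$

Now let $m\in\mathcal M(R)$. Taking $v=0$ in (18) gives $\Gamma(R)\le A_m\le\ln(m+1)$. By (19), $m\to\infty$ and $A_m/m\to0$. Taking $v=v^*$ then gives

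$$\Gamma(R)\le\tfrac12\ln m-2m\epsilon+c_1+K^*+o(1).$$

Comparing with (19), we see that $y=4m\epsilon$ satisfies $\ln y-y+1\ge-o(1)$. Hence $y\to1$. □

*Proof of (b).* We show that $\Gamma_m(R_*)$ approaches its limit from above.

*Step 1.* Put $\varphi(\lambda)=(1+\lambda)R_*+z(\lambda)$ and $q=q(\lambda,\vartheta)$. On $[0,1)$,

$$\varphi'=R_*-B(q),\qquad\varphi''=\beta q(1-q)\xi^2>0,\qquad\xi:=\ln\frac{1-q}q.$$

The minimum of $\varphi$ is zero. We have $\varphi(0)>0$, and $\varphi'(\lambda)\to R_*>0$ as $\lambda\uparrow1$. So the minimum is attained at a unique $\lambda_0\in(0,1)$, and $R_*<\overline R$ by Lemma 2.2(b). At $\lambda_0$ we have $B(q)=R_*<\frac12\ln2<B(1/8)$. Therefore $\xi^2>(\ln7)^2>2$.

*Step 2.* Put $f(\lambda)=\varphi(\lambda)/\lambda$. By Lemma 2.2(a), the quotient defining $\Gamma_m(R_*)$ is at least $mf(\lambda)$. Outside any neighborhood of $\lambda_0$ the function $f$ is bounded away from zero. Near $\lambda_0$, Lemma A.1 shows that the quotient equals

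$$mf(\lambda)+g(\lambda)+\frac{\beta\alpha(q)}m+O(m^{-2}),\qquad g(\lambda):=-\frac{\ln(1-\lambda)}{2\lambda},\qquad\alpha(q):=\frac{1-q(1-q)}{12q(1-q)}.$$

Since $f(\lambda_0)=f'(\lambda_0)=0$ and $f''(\lambda_0)=\varphi''(\lambda_0)/\lambda_0>0$, minimization over $\lambda$ gives

$$\Gamma_m(R_*)=g(\lambda_0)+\frac{b+o(1)}m,\qquad b=\Big[\beta\alpha(q)-\frac{\lambda\,(g')^2}{2\varphi''}\Big]_{\lambda=\lambda_0}.$$

The series $g=\frac12\sum_{r\ge0}\lambda^r/(r+1)$ shows that $g>1/2$ and $0<g'\le\beta/2$. Also $\alpha(q)\ge1/(16q(1-q))$. Hence, at $\lambda_0$,

$$b\ge\frac\beta{16q(1-q)}\Big(1-\frac2{\xi^2}\Big)>0.$$

*Step 3.* There are therefore $m_0$ and $\delta>0$ with $\Gamma_{m_0}(R_*)>g(\lambda_0)+\delta$. By continuity, the same inequality holds for $\Gamma_{m_0}(R)$ when $R$ is close to $R_*$. On the other hand, for all large $m$ and all $R\le R_*$,

$$\Gamma_m(R)\le\Gamma_m(R_*)<g(\lambda_0)+\delta.$$

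So $\mathcal M(R)$ is bounded near $R_*$. Away from $R_*$ it is bounded by $M(R)$. The finitely many competing functions are analytic on $(0,\overline R)\supset[R_2,R_*]$, so there are finitely many jumps, as in Lemma 5.1. Finally, $\Gamma_{m_0}(R)>1/2>\Gamma_1(R)$ near $R_*$, so there is at least one jump. □

### 5.2. An example

**Example 5.3.** Let the bits be fair, and write $n=k^{a}$, so that $R=a\ln2$. Lemma 2.2(c) gives $\Gamma_2(R)=2(R-\delta\ln2)$, where $\delta<1/2$ solves $\ln2-B(\delta)=2R$. Numerically, $R_2/\ln2\approx0.171$ and $R_3/\ln2\approx0.246$, while $\Gamma_2$ overtakes $\Gamma_1$ at $a\approx0.237$.

Below this value of $a$ the minimum JSD estimate is, up to an exponentially small error, a single observation. Just above it, the estimate is the midpoint of a closest pair of observations. The minimum variation distance estimate already fits two observations from $a\approx0.171$ on.

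As $a\uparrow1/2$ the size of the subsample is asymptotic to $1/((2-4a)\ln2)$. For $1/2<a<1$ the effective number of observations is $k^{2a-1+o(1)}$, which is $n^2/k$ to exponential order. For every $a>0$ the ordinary MLE is within variation distance $O_P(\sqrt{d/n})$ of the true distribution.

## 6. DISCUSSION

The mechanism behind these results is visible in (3) and (4). An observation contributes its loglikelihood, up to a constant, when its fitted probability is far above $1/n$. It contributes almost nothing when that probability is far below $1/n$. For $R<R_*$ it is therefore better to fit a few nearby observations well than to fit all of them correctly. The variation distance caps each contribution, and so counts how many observations can be fitted. The JSD also rewards the quality of the fit, which leads to a different subsample size below the same threshold $R_*$.

The results concern global minimizers, and they do not describe where a local search would stop. We have not treated the critical rate $R=R_*$. We have also not proved that $m(R)$ is monotone, or that for fair bits it takes every positive integer value.

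## A. APPENDIX: AN EXPANSION OF $Z_m$

Up to the factor $\zeta^m$, $Z_m$ is a moment generating function of the empirical relative entropy, a quantity studied in [1]. The coefficient $\alpha$ below corresponds to the correction of the binomial likelihood ratio test in [16].

**Lemma A.1.** Uniformly for $\lambda$ in compact subsets of $[0,1)$, with $q=q(\lambda,\vartheta)$,

$$\ln Z_m(\lambda,\vartheta)=m\ln\zeta(\lambda,\vartheta)+\frac12\ln\beta+\frac{\lambda\beta\alpha(q)}m+O(m^{-2}).$$

*Proof.* By (8), $Z_m=\zeta^mT_m(\lambda,q)$, where

$$T_m(\lambda,q)=\sum_{r=0}^m\binom mre^{-mB(r/m)}\,e^{-(m/\beta)D_{\rm KL}(p_{r/m},\,p_q)}.$$

We regard $q$ as a free parameter in a compact subset of $(0,1)$. Terms with $r/m$ outside a neighborhood of $q$ are exponentially small, so we may insert a smooth cutoff. On its support, Stirling's formula gives, with $u=r/m$,

$$\binom mre^{-mB(u)}=\frac{c_0}{\sqrt{mu(1-u)}}\Big(1-\frac{\alpha(u)}m+O(m^{-2})\Big),$$

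where $c_0$ is the standard normal density at zero.

Dropping the remainder changes $T_m$ by $O(m^{-2})$. The summand is then a smooth, compactly supported function of $r$, whose fourth derivative has $L^1$ norm $O(m^{-2})$. By the Euler–Maclaurin formula, the sum equals the corresponding integral up to $O(m^{-2})$. Laplace's method with the large parameter $m/\beta$ now gives

$$T_m(\lambda,q)=\sqrt\beta\,\Big(1+\frac{\beta a_1(q)}m-\frac{\alpha(q)}m+O(m^{-2})\Big),$$

where $a_1(q)$ does not depend on $\lambda$. For $\lambda=0$ the terms of $T_m$ are binomial probabilities, so $T_m(0,q)=1$. Hence $a_1=\alpha$. Since $\beta-1=\lambda\beta$, the assertion follows. □
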